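# Simple and Cumulative Regret with a Failure-Free Optimum: the Exact Tradeoff in the High-Dimensional Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the black-box minimization of a smooth failure probability on $\mathbb R^d$ from Bernoulli evaluations, when this probability vanishes at a nondegenerate, well-separated optimum. The noise variance is then linear in the simple regret. Existing results give slopes only, and show no conflict between simple and cumulative regret.

We determine the constants as $n\to\infty$ and then $d\to\infty$, where $n$ is the number of evaluations. For almost every position of the optimum, (i) the best cumulative regret is $d^2\ln n$, four times the bound given by Fisher information; (ii) a simple regret of $ad^2/(4n)$ in logarithmic average, with $1<a\le2$, costs a cumulative regret of $\frac{a^2}{a-1}\frac{d^2}{4}\ln n$. A finite-difference algorithm reaches these values in every dimension without knowing the Hessian. Moreover, (iii) in every fixed dimension, no algorithm has both expected simple regret $(1+o(1))d^2/(4n)$ and logarithmic expected cumulative regret, uniformly over a ball of optima.

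*Keywords:* Noisy optimization, lower bounds, regret tradeoff, Hardy's inequality

## 1. Introduction

Noisy optimization is the minimization of $\mathbb E_\omega f(x,\omega)$ from independent evaluations of $f$. A basic example is policy search, where $f(x,\omega)$ is 1 if the policy $x$ fails in a simulation and 0 otherwise. If some policy never fails, the noise vanishes at the optimum. This paper asks how many failures are needed to locate such a policy, and how many more are needed to locate it as fast as possible.

We first define the model, then review earlier work, explain the main idea and summarize the results.

### 1.1. Framework

**Objective functions.** A *profile* is a $C^2$ function $F:\mathbb R^d\to[0,1]$ with bounded Hessian such that

$$F(0)=0,\qquad \nabla^2F(0)\text{ is positive definite},\qquad \inf_{\|v\|\ge\rho}F(v)>0\ \text{ for all }\rho>0 .$$

An evaluation at $x$ has values in $[0,1]$ and mean $F(x-x^*)$, where $x^*$ is unknown. Its variance is at most $F(x-x^*)$. Astete-Morales et al. (2016) assume that the variance is $O(F(x-x^*)^z)$, so this is their case $z=1$.

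Our lower bounds concern Bernoulli evaluations, and hold even if the algorithm knows $F$. Our upper bounds concern all $[0,1]$-valued evaluations.

**Criteria.** At step $n$, an algorithm chooses a search point $x_n\in\mathbb R^d$, observes $y_n$ and recommends $\tilde x_n$. Its choices are measurable functions of the available observations and of an independent random seed. The simple regret, summed simple regret and cumulative regret are the random variables

$$SR_n=F(\tilde x_n-x^*),\qquad SSR_n=\sum_{t\le n}SR_t,\qquad CR_n=\sum_{t\le n}F(x_t-x^*).$$

For finite numbers $a,b$, we consider the bounds

$$SSR_n\le(a+o(1))\frac{d^2}4\ln n,\qquad CR_n\le(b+o(1))\frac{d^2}4\ln n\qquad(n\to\infty).\tag{1}$$

The first says that $SR_n$ is at most $ad^2/(4n)$ in logarithmic average. We call $(a,b)$ *reachable* for $F$ if, with Bernoulli evaluations, some algorithm satisfies Eq. 1 with positive probability for a set of $x^*$ of positive Lebesgue measure.

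### 1.2. State of the art

For constant variance, the study of rates goes back to Kiefer and Wolfowitz (1952) and Fabian (1967). Jamieson et al. (2012) and Shamir (2013) proved dimension-dependent lower bounds. Yu et al. (2023) characterized how the simple regret on quadratic functions depends on the Hessian. Rajaraman et al. (2023) bounded the learning trajectories of ridge bandits by differential equations, without sharp constants. These lower bounds use noise which does not vanish at the optimum.

For $z=1$, Rolet and Teytaud (2010) gave upper bounds on sphere functions, and Decock and Teytaud (2013) proved a matching exponent for algorithms satisfying a locality assumption. The algorithm INOA of Astete-Morales et al. (2016) handles more general smooth functions. Its log-log slopes are arbitrarily close to $-1$ for $SR_n$ and to $0$ for $CR_n$, simultaneously. These authors contrast this with the tradeoff found for $z=0$ and in discrete bandits (Bubeck et al., 2011). They leave open how the constants depend on the dimension and on the Hessian.

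Sharp logarithmic costs are classical in stochastic root finding (Lai and Robbins, 1979), where sampling at the current estimate is efficient. We know of no earlier sharp constant, or tradeoff, for the present problem.

### 1.3. Motivation & key ideas

A known route to regret lower bounds is to view each search point as an estimator of $x^*$ and to bound its accuracy by Fisher information. Pearlmutter (2005) does so with the Cramér–Rao inequality, and Keskin and Zeevi (2014) with the van Trees inequality (Gill and Levit, 1995).

On the sphere function, a Bernoulli evaluation near $x^*$ carries Fisher information of trace about 4, however close to $x^*$ it is. This route therefore gives $d^2/(4n)$ and $\frac{d^2}4\ln n$, and suggests that one can sample at the current best guess at no loss. However, repeated evaluations at one point only measure one number, the distance from that point to $x^*$. In high dimension, this information is nearly useless.

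We remove it from the count. We keep a short list of past search points, and count Fisher information only along the spheres on which the distances to these points are constant. A Hardy-type inequality shows that this *sliced* information, plus a curvature term, still limits the accuracy of every estimator. A point joins the list only when this decreases a potential. This last step is an energy-increment argument, in the spirit of the conditioning lemmas of Montanari (2008) and Raghavendra and Tan (2012).

### 1.4. Summary of results

Let $\varepsilon_d=33\,(\ln(2d)/d)^{1/4}$. For Bernoulli evaluations, every profile, every algorithm and almost every $x^*$,

$$\liminf_{n}\frac{CR_n}{\ln n}\ \ge\ \max\Big\{\frac14,\,1-\varepsilon_d\Big\}\,d^2\qquad\text{almost surely.}$$

Conversely, one algorithm has $\limsup_n CR_n/\ln n\le d^2$ almost surely, for every profile and every $x^*$. Both bounds pass to all quantiles of $CR_n$, and neither depends on the Hessian.

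More generally, define

$$\mathcal R=\Big\{1<a\le2,\ b\ge\frac{a^2}{a-1}\Big\}\ \cup\ \{a\ge2,\ b\ge4\}.$$

Every pair in $\mathcal R$ is reachable in every dimension (Theorem 4.1). Every pair outside $\mathcal R$ is unreachable, for all profiles, once $d$ is large enough (Corollary 3.2). Theorem 3.3 shows that a tradeoff for expected regrets exists in each fixed dimension.

## 2. Information potentials

Section 2.1 defines the property on which the main theorem rests. Section 2.2 gives two processes which have it.

In Sections 2 and 3 and in Appendix B, evaluations are Bernoulli and we write $\theta$ for $x^*$. After a linear change of variables, we assume $\nabla^2F(0)=2I$.

### 2.1. General framework

A probability density $\pi$ is *regular* if $\sqrt\pi$ is Lipschitz and compactly supported. Its score is $S=\nabla\ln\pi$. For a measurable field $P(\theta)$ of orthogonal projections, put

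$$I_P(\pi)=\mathbb E_\pi\|PS\|^2=4\int\|P\nabla\sqrt\pi\|^2,\qquad J(\pi)=\mathbb E_\pi\|S\|^2 .$$

Fix a deterministic algorithm, set $\tilde x_0=0$, and draw $\theta$ from a regular density. Together with $y_{t+1}$, draw a Bernoulli variable $y'_{t+1}$ of mean $\eta F(\tilde x_t-\theta)$, independently given $\theta$ and the past. The algorithm does not see these extra variables. They will give almost sure statements on the simple regret.

Let $\mathcal G_t$ be generated by $(y_i,y_i')_{i\le t}$, and let $\pi_t$ be the density of $\theta$ given $\mathcal G_t$. Each $\mathcal G_t$ is finite. Fix $\lambda\in(0,\frac12]$ and define

$$r_t=\mathbb E_{\pi_t}F(x_{t+1}-\theta),\qquad s_t=\mathbb E_{\pi_t}F(\tilde x_t-\theta),\qquad q_t=(1-2\lambda)s_t+\lambda^2r_t .$$

By Lemmas B.1 and B.2, for every $\epsilon\in(0,1)$ there are $K,\rho,\eta>0$ with the following properties. First, for all $v$,

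$$\min(\|v\|,\rho)\le(1+\epsilon)\sqrt{F(v)}.\tag{2}$$

Second, every $\pi_t$ is regular and, for every field $P$ determined by $\mathcal G_t$,

$$\mathbb E[I_P(\pi_{t+1})\mid\mathcal G_t]\le I_P(\pi_t)+4\,\mathbb E_{\pi_t}\frac{\|P(\theta-x_{t+1})\|^2}{\|\theta-x_{t+1}\|^2}+2\epsilon+Kr_t .\tag{3}$$

**Definition 2.1 (Potential).** *A positive $(\mathcal G_t)$-adapted process $(\Psi_t)$ is a potential of rate $\gamma>0$ if there is a constant $c_0>0$ such that, for all $t$,*

$$\mathbb E[\Psi_{t+1}\mid\mathcal G_t]\le(1+q_t/\gamma)\Psi_t\qquad\text{and}\qquad q_t\Psi_t\ge c_0 .$$

The first condition says that information can only grow through regret. The second says that small regret requires much information.

### 2.2. Examples of potentials

**Example 1 (Fisher information).** Let $\Psi_t=J(\pi_t)+M$, where $M>0$ is a constant.

**Property 2.1.** *Let $0<\gamma<(1-\lambda)^2d^2/4$. For $\epsilon$ small enough and then $M$ large enough, Example 1 is a potential of rate $\gamma$.*

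**Proof:** Fix $x$ and a regular $\pi$. Let $V(\theta)=(\theta-x)\min(1,\rho/\|\theta-x\|)$. Its divergence is $d$ when $\|\theta-x\|<\rho$, and is nonnegative elsewhere. Integration by parts gives

$$\mathbb E_\pi\langle S,V\rangle\le-d\,\mathbb P_\pi(\|\theta-x\|\le\rho).\tag{4}$$

Also $\mathbb P_\pi(\|\theta-x\|>\rho)\le\mathbb E_\pi\|V\|/\rho$. By Cauchy–Schwarz and Eq. 2,

$$d\le\big(\sqrt{J(\pi)}+d/\rho\big)\,(1+\epsilon)\sqrt{\mathbb E_\pi F(x-\theta)} .$$

If $M\ge d^2/(\epsilon\rho)^2$, both $r_t$ and $s_t$ are thus at least $d^2/((1+\epsilon)^4\Psi_t)$. Hence $q_t\Psi_t\ge(1-\lambda)^2d^2/(1+\epsilon)^4$. Eq. 3 with $P=I$ now gives

$$\frac{\mathbb E[\Psi_{t+1}\mid\mathcal G_t]}{\Psi_t}\le1+\left(\frac{(4+2\epsilon)(1+\epsilon)^4}{(1-\lambda)^2d^2}+\frac K{M\lambda^2}\right)q_t .$$

The coefficient of $q_t$ is at most $1/\gamma$ for suitable $\epsilon$ and $M$. □

For the second example, assume $\varepsilon_d<1$ and set

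$$\xi=\Big(\frac{\ln(2d)}d\Big)^{1/4}<\frac1{33},\qquad k=\big\lceil2\xi^{-3}\ln(2/\xi)\big\rceil,\qquad D=d-k-2 .$$

Then $d>10^5$ and $k+2\le\xi^{-3}(2\ln2+\frac12\ln d)+3\le\xi^{-3}\ln(2d)=\xi d$. Consequently,

$$D\ge(1-\xi)d\ge8\xi^{-3}.\tag{5}$$

Let $A$ be an affine subspace of dimension at most $k$. For $\theta\notin A$, let $P_A(\theta)$ be the projection onto the orthogonal complement of $\operatorname{span}\{\theta-p:p\in A\}$. Define

$$T_A(\pi)=I_{P_A}(\pi),\qquad N_A(\pi)=D^2\,\mathbb E_\pi\operatorname{dist}(\theta,A)^{-2}.$$

These are the sliced information and the curvature term of Section 1.3. We write $A\vee x$ for the affine hull of $A\cup\{x\}$.

**Example 2 (Sliced Fisher information).** Take $\epsilon=\xi$ and put

$$\Phi_A(\pi)=T_A(\pi)+(1-\xi)N_A(\pi)+\xi J(\pi)+M,\qquad \Psi(\pi,A)=e^{\xi^3(\dim A)/2}\,\Phi_A(\pi).$$

For $\dim A<k$, say that $x$ is *new* for $(\pi,A)$ if

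$$N_{A\vee x}(\pi)-N_A(\pi)>\xi^2\Phi_A(\pi).$$

Start from $A_0=\{0\}$ and let

$$A_{t+1}=\begin{cases}A_t&\text{if $x_{t+1}$ is not new for $(\pi_t,A_t)$,}\\ A_t\vee x_{t+1}&\text{if it is new and }\dim A_t<k-1,\\ \{x_{t+1}\}&\text{if it is new and }\dim A_t=k-1.\end{cases}$$

Finally, let $\Psi_t=\Psi(\pi_t,A_t)$.

The subspace $A_{t+1}$ is determined by $\mathcal G_t$ and has dimension less than $k$. In all three cases, $x_{t+1}$ is not new for $(\pi_t,A_{t+1})$.

**Property 2.2.** *If $\varepsilon_d<1$ and $M$ is large enough, Example 2 is a potential of rate $(1-\varepsilon_d)d^2/4$.*

**Proof:** Let $\Gamma=D^2/(1+\xi)^6$, and take $M\ge\max\{D^2/(\xi\rho)^2,\ K\Gamma/(2\xi\lambda^2)\}$. In Steps 1 to 3, all functionals are evaluated at $\pi=\pi_t$.

**Step 1: changing the subspace does not increase $\Psi$.** Suppose that $x=x_{t+1}$ is new for $(\pi,A)$, where $A=A_t$. Lemma B.3(ii), the bound $N_A\le2\Phi_A$ and Eq. 5 give

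$$\Phi_{A\vee x}\le\Phi_A+\frac2DN_A-\xi(N_{A\vee x}-N_A)\le\Big(1-\frac{\xi^3}2\Big)\Phi_A .$$

Thus $\Psi(\pi,A\vee x)\le\Psi(\pi,A)$. If $\dim(A\vee x)=k$, Lemma B.3(i) and the choice of $k$ give

$$\Psi(\pi,\{x\})\le(1+\xi)J+M\le\frac2\xi\,\Phi_{A\vee x}\le\Psi(\pi,A\vee x).$$

In all cases, $\Psi(\pi_t,A_{t+1})\le\Psi_t$.

From now on, write $A=A_{t+1}$, $\Phi=\Phi_A(\pi_t)$ and $u=\Gamma/\Phi$.

**Step 2: every point has posterior regret at least $u$.** For any $x$, Jensen's inequality, Eq. 2 and the choice of $M$ give

$$\big(\mathbb E_\pi F(x-\theta)\big)^{-1/2}\le\mathbb E_\pi F(x-\theta)^{-1/2}\le(1+\xi)\Big(\mathbb E_\pi\frac1{\|\theta-x\|}+\frac{\xi\sqrt\Phi}D\Big).\tag{6}$$

By Lemma B.3(ii) and Eq. 5,

$$D^2\,\mathbb E_\pi\|\theta-x\|^{-2}\le N_{A\vee x}\le T_A+\Big(1+\frac2D\Big)N_A\le\frac{1+\xi^3/4}{1-\xi}\,\Phi\le(1+\xi)^2\Phi .$$

The right side of Eq. 6 is therefore at most $(1+\xi)^3\sqrt\Phi/D=u^{-1/2}$. Hence

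$$r_t\ge u,\qquad s_t\ge u,\qquad q_t\ge(1-\lambda)^2u\ge u/4 .\tag{7}$$

Since $\Phi\le\Psi_t$ by Step 1, we get $q_t\Psi_t\ge\Gamma/4$.

**Step 3: a search point with small regret gives little sliced information.** Let $x=x_{t+1}$ and

$$\beta=1-\mathbb E_\pi\frac{\|P_A(\theta-x)\|^2}{\|\theta-x\|^2}.$$

As $x$ is not new for $(\pi,A)$, Lemma B.3(iii) gives

$$D\,\mathbb E_\pi\|\theta-x\|^{-1}\le\sqrt{\beta N_A}+\xi\sqrt\Phi\le\big((1+\xi)\sqrt\beta+\xi\big)\sqrt\Phi .$$

With Eq. 6, this yields $\sqrt{u/r_t}\le\sqrt\beta+2\xi$. Both square roots are at most 1, so

$$\beta\ge u/r_t-4\xi .\tag{8}$$

**Step 4: growth of the potential.** The functional $N_A$ is linear in $\pi$, so its conditional mean does not change. Applying Eq. 3 to $T_A$ and to $J$, and then Eq. 8,

$$\mathbb E[\Phi_A(\pi_{t+1})\mid\mathcal G_t]-\Phi\le4(1-\beta)+8\xi+2Kr_t\le4\Big(1+6\xi-\frac u{r_t}\Big)+2Kr_t .$$

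Divide by $\Phi=\Gamma/u$. The choice of $M$ gives $2Kr_t/\Phi\le4\xi q_t/\Gamma$. Since $u^2/r_t\ge2\lambda u-\lambda^2r_t$, Eq. 7 gives

$$u-\frac{u^2}{r_t}+6\xi u\le(1-2\lambda)u+\lambda^2r_t+6\xi u\le(1+24\xi)q_t .$$

Together with Step 1, we obtain

$$\mathbb E[\Psi_{t+1}\mid\mathcal G_t]\le\Big(1+\frac{4(1+25\xi)}\Gamma q_t\Big)\Psi_t .$$

Finally, $\Gamma/(1+25\xi)\ge(1-2\xi)(1-6\xi)(1-25\xi)d^2\ge(1-\varepsilon_d)d^2$. □

## 3. Lower bounds

Section 3.1 proves the main theorem. Section 3.2 derives the tradeoff in high dimension, and Section 3.3 treats fixed dimension.

### 3.1. A joint bound on the two regrets

**Theorem 3.1.** *Consider any profile with Bernoulli evaluations, any algorithm and any $\lambda\in(0,\frac12]$. For Lebesgue-almost every $x^*$, almost surely,*

$$\liminf_{n\to\infty}\frac{(1-2\lambda)\,SSR_n+\lambda^2\,CR_n}{\ln n}\ \ge\ \max\{(1-\lambda)^2,\ 1-\varepsilon_d\}\,\frac{d^2}4 .$$

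**Proof:** By Fubini's theorem we may fix the seed. It suffices to prove the claim almost surely when $\theta$ has a regular density, since the densities proportional to $(j-\|\theta\|)_+^2$, $j\ge1$, cover $\mathbb R^d$. Let $(\Psi_t)$ be a potential of rate $\gamma$.

**Step 1: posterior regrets.** Let $Q_n=\sum_{t<n}q_t$. The process $\Psi_ne^{-Q_n/\gamma}$ is a nonnegative supermartingale, so its supremum $Z$ is almost surely finite. Then

$$e^{Q_{n+1}/\gamma}-e^{Q_n/\gamma}\ge\frac{q_n}\gamma e^{Q_n/\gamma}\ge\frac{q_n\Psi_n}{\gamma Z}\ge\frac{c_0}{\gamma Z}.$$

Summing over $n$ gives $Q_n\ge\gamma\ln n-O(1)$ almost surely.

**Step 2: actual regrets.** We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Section 12.15). It states that a sum of adapted indicators and the sum of their one-step conditional means are, almost surely, either both bounded or asymptotically equivalent.

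Apply it to $\sum_{t\le n}y_t$ in the two filtrations $(\mathcal G_t)$ and $(\sigma(\theta,\mathcal G_t))$. The sums of conditional means are $\sum_{t<n}r_t$ and $CR_n$. For $\sum_{t\le n}y'_t$, they are $\eta\sum_{t<n}s_t$ and $\eta\,SSR_n+O(1)$. Hence, almost surely,

$$Q_n=(1+o(1))\big((1-2\lambda)SSR_n+\lambda^2CR_n\big)+O(1).$$

The lower limit in the theorem is therefore at least $\gamma$. Properties 2.1 and 2.2 conclude the proof. □

**Remark.** Exceptional values of $x^*$ must be allowed. An algorithm which stays at 0 until its first failure has no regret when $x^*=0$.

### 3.2. Application: the high-dimensional case

**Corollary 3.2.** *If $(a,b)$ is reachable for some profile in dimension $d$, then $a\ge1$ and $b\ge\max\{1,4(1-\varepsilon_d)\}$. If moreover $a\le2(1-\varepsilon_d)$, then*

$$b\ge\frac{a^2}{a-1+\varepsilon_d}.$$

*The same conclusions hold if Eq. 1 is assumed for $\mathbb E\,SSR_n$ and $\mathbb E\,CR_n$, on a set of $x^*$ of positive measure.*

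**Proof:** Theorem 3.1, with Fatou's lemma in the case of expectations, gives

$$(1-2\lambda)a+\lambda^2b\ge\max\{(1-\lambda)^2,1-\varepsilon_d\}\qquad\text{for all }\lambda\in(0,\tfrac12].$$

Take successively $\lambda\to0$, $\lambda=\frac12$ and $\lambda=(a-1+\varepsilon_d)/a$. □

### 3.3. The fixed-dimensional case

The boundary of $\mathcal R$ has $b\to\infty$ as $a\to1$. The next result shows that, for expected regrets, $a=1$ excludes logarithmic cumulative regret in every dimension. The reason is that an efficient recommendation must move like a Gaussian process, whereas it moves predictably between two failures.

**Theorem 3.3.** *Let $d\ge1$. Consider any profile with Bernoulli evaluations and any algorithm. Draw $x^*$ from a regular density, and include this draw in the expectations. If $\mathbb E\,CR_n=o(n)$ and $\limsup_n n\,\mathbb E\,SR_n\le d^2/4$, then*

$$\mathbb E\,CR_n/\ln n\to\infty .$$

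**Proof:** Let $\mathcal F_n$ be generated by the seed and $y_1,\dots,y_n$. Let $S_n$ be the score at $\theta$ of the posterior given $\mathcal F_n$. Lemmas B.1 and B.2 give $\mathbb E\|S_n\|^2\le O(1)+(4+\epsilon)n+K\,\mathbb E\,CR_n$ for every $\epsilon$. Hence $\mathbb E\|S_n\|^2\le4n+o(n)$.

**Step 1: the score is nearly linear.** Let $\bar x_n$ be the projection of $\tilde x_n$ onto a fixed closed ball containing the support of the prior. Put

$$X_n=\theta-\bar x_n,\qquad V_n=X_n\min(1,n^{-1/4}/\|X_n\|),\qquad c_n=4n/d .$$

The norm $\|X_n\|$ is bounded, and is at most $\|\theta-\tilde x_n\|$. Eq. 2 thus gives $\mathbb E\|X_n\|^2=O(1/n)$ and $\mathbb E\|V_n\|^2\le(1+o(1))d^2/(4n)$. In particular, $\mathbb P(\|X_n\|>n^{-1/4})\to0$. By Eq. 4 with radius $n^{-1/4}$,

$$\mathbb E\|S_n+c_nV_n\|^2\le4n-8n+4n+o(n)=o(n).$$

Moreover, $\mathbb E\|X_n-V_n\|\le n^{1/4}\,\mathbb E\|X_n\|^2=O(n^{-3/4})$. Therefore $Z_n=(S_n+c_nX_n)/\sqrt{c_n}$ tends to 0 in $L^1$.

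**Step 2: the posterior is nearly Gaussian.** We use Stein's method for characteristic functions (Tikhomirov, 1980). Let $U_n$ be the first coordinate of $\sqrt{c_n}X_n$, and let $\varphi_n(h)=\mathbb E[e^{ihU_n}\mid\mathcal F_n]$. Integration by parts gives

$$\varphi_n'(h)+h\varphi_n(h)=i\,\mathbb E[Z_n^{(1)}e^{ihU_n}\mid\mathcal F_n].$$

Solving this equation, $|\varphi_n(h)-e^{-h^2/2}|\le|h|\,\mathbb E[\|Z_n\|\mid\mathcal F_n]$.

**Step 3: failures occur in every window.** Fix $\kappa>1$ and let $m=\lceil\kappa n\rceil$. Let $W$ be the first coordinate of $\sqrt{c_n}(\bar x_m-\bar x_n)$. Since $U_n=W+\sqrt{n/m}\,U_m$,

$$\varphi_n(h)=\mathbb E\big[e^{ihW}\varphi_m(h\sqrt{n/m})\mid\mathcal F_n\big].$$

By Step 2, $\chi_n(h)=\mathbb E[e^{ihW}\mid\mathcal F_n]$ tends in $L^1$ to $e^{-(1-1/\kappa)h^2/2}$ for each $h$.

On the event $E_n=\{y_{n+1}=\dots=y_m=0\}$, the variable $W$ equals an $\mathcal F_n$-measurable variable $W_0$. Let $G$ be an independent centered Gaussian variable of variance $\tau^2$. By dominated convergence,

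$$\mathbb P(E_n)\le\mathbb E\,e^{-\tau^2(W-W_0)^2/2}=\mathbb E\big[e^{-iGW_0}\chi_n(G)\big]\le\mathbb E|\chi_n(G)|\longrightarrow\big(1+(1-1/\kappa)\tau^2\big)^{-1/2}.$$

As $\tau$ is arbitrary, $\mathbb P(E_n)\to0$. Thus $\mathbb E[CR_m-CR_n]=\mathbb E\sum_{n<t\le m}y_t\ge1-o(1)$. Summing over consecutive windows gives $\liminf_n\mathbb E\,CR_n/\ln n\ge1/\ln\kappa$. Let $\kappa\to1$. □

## 4. A matching algorithm

We use a Kiefer–Wolfowitz iteration preconditioned by a Hessian estimate, a scheme also found in Spall (2000) and Astete-Morales et al. (2016). The finite-difference width selects the point of the tradeoff. A rarely used *pilot* supplies rough estimates of the optimum and of the Hessian.

**Algorithm 1.** The input is $a>1$. Set $c=\dfrac{da}{8(a-1)}$ and $x_1^{\rm opt}=0$.

*Pilot stage $\ell\ge1$.* Each average below uses $\ell^9$ fresh evaluations.

1. Let $\hat x_\ell$ be a point of $\ell^{-2}\mathbb Z^d\cap[-\ell,\ell]^d$ with smallest average.
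2. Estimate the Hessian by second differences of the averages at $\hat x_\ell\pm e_i/\ell\pm e_j/\ell$, where $(e_i)$ is the canonical basis.
3. Symmetrize the estimate, and replace it by $I$ if it is not positive definite. Call the result $\hat H_\ell$, and set $B_\ell=(\hat H_\ell/2)^{-1/2}$.

Let $n_\ell$ be the total number of evaluations in stages $1,\dots,\ell$. Stage 1 runs first. Stage $\ell\ge2$ runs just before iteration $\lceil\exp(n_\ell^2)\rceil$.

*Iteration $m\ge1$.* Let $\ell$ be the latest pilot stage and let $\sigma_m=\sqrt{c/m}$.

1. For $i=1,\dots,d$, obtain one evaluation $y_{i,\pm}$ at each of $x_m^{\rm opt}\pm\sigma_mB_\ell e_i$.
2. Set $\displaystyle x_{m+1}^{\rm opt}=x_m^{\rm opt}-\frac1{m+1}\sum_{i=1}^d\frac{y_{i,+}-y_{i,-}}{4\sigma_m}B_\ell e_i$.
3. If $\|x_{m+1}^{\rm opt}-\hat x_\ell\|>1/\ell$, replace $x_{m+1}^{\rm opt}$ by $\hat x_\ell$.

The recommendation is $x_m^{\rm opt}$ during iteration $m$ and during a pilot stage just before it.

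**Theorem 4.1.** *Let $d\ge1$, $a>1$ and $b=a^2/(a-1)$. Consider any $[0,1]$-valued evaluations with mean $F(x-x^*)$, where $F$ is a profile.*

*(i) For every $x^*$, Algorithm 1 satisfies Eq. 1 almost surely.*

*(ii) Suppose that $F(v)=\|v\|^2$ for $\|v\|\le3R$, where $R>0$ is known. Remove the pilot, use $B_\ell=I$, and replace line 3 of the iteration by projection onto the ball $\{\|x\|\le R\}$. Then, uniformly over $\|x^*\|\le R$,*

$$\mathbb E\,SR_n\le(a+o(1))\frac{d^2}{4n},\qquad\mathbb E\,CR_n\le(b+o(1))\frac{d^2}4\ln n .$$

**Proof:** Let $H=\nabla^2F(0)$.

**Step 1: the pilot.** By Hoeffding's inequality, an average at stage $\ell$ has error above $\ell^{-4}$ with probability at most $2e^{-2\ell}$. Each stage has polynomially many averages, so almost surely only finitely many stages contain such an error.

For large $\ell$, the grid contains a point with regret $O(\ell^{-4})$. Hence $F(\hat x_\ell-x^*)=O(\ell^{-4})$ and $\|\hat x_\ell-x^*\|=O(\ell^{-2})$. The noise in $\hat H_\ell$ is $O(\ell^{-2})$, so $\hat H_\ell\to H$ by continuity of the Hessian.

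The pilot is independent of the noise in the iterations. We condition on a pilot outcome with the above properties, and constants may depend on it. Up to iteration $m$, the pilot uses $O(\sqrt{\ln m})$ evaluations, which is negligible in Eq. 1.

**Step 2: one iteration.** Put

$$X_m=(H/2)^{1/2}(x_m^{\rm opt}-x^*),\qquad \nu_i=(H/2)^{1/2}B_\ell e_i,\qquad G_m=\sum_i\frac{y_{i,+}-y_{i,-}}{4\sigma_m}\nu_i .$$

Then $\nu_i\to e_i$, and line 3 bounds $\|X_m\|$ by a deterministic sequence tending to 0. In these coordinates the profile is $(1+o(1))\|v\|^2$, with gradient $2v+o(\|v\|)$.

Write $\mathbb E_m$ for expectation given the past, and let $Y_m=m\|X_m\|^2$. Each evaluation has variance at most its mean, so

$$\mathbb E_mG_m=X_m+o(\|X_m\|+\sigma_m),\qquad\mathbb E_m\|G_m-\mathbb E_mG_m\|^2\le(1+o(1))\frac d8\Big(1+\frac{Y_m}c\Big).$$

The $o(\cdot)$ terms are uniform over the past. We also have $\|G_m\|^2=O(m)$ surely.

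For large $\ell$, line 3 replaces an error of order at least $1/\ell$ by an error $O(\ell^{-2})$, so it can only decrease $\|X_{m+1}\|$. Thus, for large $m$,

$$0\le Y_{m+1}\le Y_m+\Delta_m,\qquad\Delta_m=\|X_m\|^2-2\langle X_m,G_m\rangle+\frac{\|G_m\|^2}{m+1}.$$

Since $1-d/(8c)=1/a$, there is a constant $C$ such that

$$m\,\mathbb E_m\Delta_m\le-\frac{Y_m}a+\frac d8+o(1)(1+Y_m),\qquad m\,\mathbb E_m\Delta_m^2\le C(1+Y_m)^2 .\tag{9}$$

**Step 3: the fluctuations are negligible.** For $1<p<2$ and $h\ge-1$, concavity gives $(1+h)^p\le(1+h)(1+(p-1)h)$. Take $p$ with $(p-1)C\le1/(4a)$, and apply this with $h=\Delta_m/(1+Y_m)$. By Eq. 9, for large $m$,

$$\mathbb E_m(1+Y_{m+1})^p\le\Big(1-\frac1{8am}\Big)(1+Y_m)^p+\frac{C'}m .$$

Hence $Z_m=((1+Y_m)/\ln m)^p$ satisfies

$$\mathbb E_mZ_{m+1}\le Z_m-\frac{Z_m}{8am}+\frac{C'}{m(\ln m)^p}.$$

The last term is summable. By supermartingale convergence (Robbins and Siegmund, 1971), almost surely $Z_m$ is bounded and $\sum_mZ_m/m<\infty$. It follows that

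$$\sum_m\frac{\mathbb E_m\Delta_m^2}{(\ln m)^2}\le C\sum_m\frac{Z_m^{2/p}}m<\infty .$$

The martingale $\sum_m(\Delta_m-\mathbb E_m\Delta_m)/\ln m$ therefore converges. By Kronecker's lemma, $\sum_{j\le m}(\Delta_j-\mathbb E_j\Delta_j)=o(\ln m)$.

**Step 4: the regrets.** Summing the recursion and using Eq. 9 and $Y_{m+1}\ge0$, we get

$$\sum_{j\le m}\frac{Y_j}j\le\Big(\frac{ad}8+o(1)\Big)\ln m .$$

Iteration $j$ adds $(2d+o(1))Y_j/j$ to $SSR$ and $(2d+o(1))(Y_j+c)/j$ to $CR$. Since $n\sim2dm$ and $2d(ad/8+c)=bd^2/4$, this proves (i).

In case (ii), the profile is exactly quadratic at all search points once $\sigma_m\le R$, and projection does not increase the error. The first bound of Eq. 9 then holds uniformly in $x^*$. Taking expectations,

$$\mathbb EY_{m+1}\le\Big(1-\frac{1/a+o(1)}m\Big)\mathbb EY_m+\frac{d/8+o(1)}m .$$

Hence $\mathbb EY_m\le ad/8+o(1)$ uniformly, and (ii) follows by the same count. □

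Table 1 collects the almost sure bounds.

*Table 1: Constants for $z=1$. Lower bounds are for Bernoulli evaluations and almost every optimum.*

| Quantity | Constraint | Lower bound | Algorithm 1 |
|---|---|---|---|
| $\limsup CR_n/\ln n$ | none | $\max\{\frac14,1-\varepsilon_d\}\,d^2$ | $d^2$ |
| $\limsup CR_n/\ln n$ | first bound of Eq. 1, with $1<a\le2(1-\varepsilon_d)$ | $\frac{a^2}{a-1+\varepsilon_d}\frac{d^2}4$ | $\frac{a^2}{a-1}\frac{d^2}4$ |
| $\limsup SSR_n/\ln n$ | $CR_n=O(\ln n)$ | $d^2/4$ | any value above $d^2/4$ |

## 5. Conclusion and further work

For Bernoulli objective functions with a nondegenerate failure-free optimum, the optimal slopes hide a tradeoff between the constants. In the high-dimensional limit, the best cumulative regret is $d^2\ln n$, and reaching it doubles the simple regret. Coming within 10% of the simple regret $d^2/(4n)$ roughly triples the cumulative regret. These constants do not depend on the Hessian, and neither knowledge of the profile nor sampling far from the optimum improves them.

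**Further work.** We have not optimized $\varepsilon_d$, and Example 2 improves on Example 1 only for very large $d$. In moderate dimension, our bounds place the optimal cumulative regret constant between $d^2/4$ and $d^2$, and its exact value is open. The pilot is an asymptotic device, so finite-time bounds with an unknown Hessian also remain to be proved.

## Appendix A. Summary of notations

| Symbol | Meaning |
|---|---|
| $F$; $x^*$ or $\theta$ | profile; optimum |
| $x_n$, $\tilde x_n$ | search point, recommendation |
| $SR_n$, $SSR_n$, $CR_n$ | simple, summed simple and cumulative regret |
| $\pi_t$, $S$, $J$ | posterior, score, Fisher information |
| $r_t$, $s_t$, $q_t$ | posterior regrets of $x_{t+1}$ and $\tilde x_t$, and their weighted sum |
| $T_A$, $N_A$ | sliced information, curvature term |
| $A\vee x$ | affine hull of $A\cup\{x\}$ |

## Appendix B. Lemmas for Sections 2 and 3

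Let $L$ bound the operator norm of $\nabla^2F$. We use the convention $0/0=0$.

**Lemma B.1 (Local estimates).** *We have $\|\nabla F\|^2\le2L\min(F,1-F)$, so $\sqrt F$ and $\sqrt{1-F}$ are Lipschitz. For every $\epsilon\in(0,1)$ there are $K,\rho>0$ such that Eq. 2 holds and, for all $v\ne0$ and all orthogonal projections $P$,*

$$\frac{\|P\nabla F(v)\|^2}{F(v)(1-F(v))}\le4\frac{\|Pv\|^2}{\|v\|^2}+\epsilon+KF(v).\tag{B.1}$$

**Proof:** Taylor's formula gives $0\le F(v-\nabla F(v)/L)\le F(v)-\|\nabla F(v)\|^2/(2L)$. The same argument applies to $1-F$. This proves the first claim, and shows that the left side of Eq. B.1 is at most $4L$.

As $v\to0$, we have $\nabla F/\sqrt{F(1-F)}=2v/\|v\|+o(1)$ and $\sqrt{F(v)}\sim\|v\|$. On a small ball around 0, Eq. B.1 thus holds with $K=0$, and $\|v\|\le(1+\epsilon)\sqrt{F(v)}$. Outside this ball, $F\ge\delta$ for some $\delta>0$. Take $K=4L/\delta$ and $\rho=\sqrt\delta$. □

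**Lemma B.2 (One observation).** *Let $\theta$ have a regular density $\pi$. Let $y$ be Bernoulli with mean $p(\theta)$, where $\sqrt p$ and $\sqrt{1-p}$ are Lipschitz. Then the posterior $\pi'$ is regular and, for every field $P$,*

$$\mathbb E\,I_P(\pi')=I_P(\pi)+\mathbb E_\pi\frac{\|P\nabla p\|^2}{p(1-p)} .$$

*Consequently, Eq. 3 holds when $0<\eta\le\min\{1/2,\epsilon/(4L)\}$.*

**Proof:** Let $\psi=\sqrt\pi$, $\alpha_1=\sqrt p$ and $\alpha_0=\sqrt{1-p}$. Given $y=j$, the square root of the posterior is $\alpha_j\psi/\sqrt{\mathbb P(y=j)}$. It is Lipschitz with compact support, and

$$\mathbb E\,I_P(\pi')=4\sum_{j=0}^1\int\|\alpha_jP\nabla\psi+\psi P\nabla\alpha_j\|^2 .$$

The cross terms cancel because $\alpha_0^2+\alpha_1^2=1$. Almost everywhere, $4\sum_j\|P\nabla\alpha_j\|^2=\|P\nabla p\|^2/(p(1-p))$. This proves the identity.

For Eq. 3, apply it first to $y_{t+1}$, using Eq. B.1. Then apply it to $y'_{t+1}$, which adds at most $2\eta L/(1-\eta)\le\epsilon$. □

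Part (i) of the last lemma is the classical radial Hardy inequality. Part (ii) applies its usual proof, by completing a square, to two nested subspaces.

**Lemma B.3 (Slicing).** *Let $D=d-k-2\ge1$. Let $\pi$ be regular, let $A$ be an affine subspace of dimension less than $k$, and let $x\in\mathbb R^d$. Put $\beta=\mathbb E_\pi\big[\|(I-P_A)(\theta-x)\|^2/\|\theta-x\|^2\big]$. Then*

*(i)* $T_{\{x\}}+N_{\{x\}}\le J$;

*(ii)* $T_{A\vee x}+N_{A\vee x}\le T_A+(1+2/D)N_A$;

*(iii)* $D\,\mathbb E_\pi\|\theta-x\|^{-1}\le\sqrt{\beta N_A}+\sqrt{N_{A\vee x}-N_A}$.

**Proof:** For an affine subspace $B$ of dimension $j\le k$ and $\theta\notin B$, let

$$w_B(\theta)=\frac{\theta-\operatorname{proj}_B\theta}{\operatorname{dist}(\theta,B)^2}.$$

Then $P_Bw_B=0$, $N_B=D^2\,\mathbb E_\pi\|w_B\|^2$, and $\langle w_B,\theta-p\rangle=1$ for all $p\in B$. Direct computation gives $\operatorname{div}w_B=(d-j-2)\|w_B\|^2$.

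The codimension of $B$ is at least 3. Hence $\|w_B\|^2$ is locally integrable, and the flux of $\pi w_B$ through the tube of radius $h$ around $B$ is $O(h^{d-j-2})$, which tends to 0 with $h$. Integration by parts therefore gives

$$\mathbb E_\pi\langle S,w_B\rangle=-(d-j-2)\,\mathbb E_\pi\|w_B\|^2 .\tag{B.2}$$

(i) Take $B=\{x\}$. By Eq. B.2 and $D\le d-2$,

$$0\le\mathbb E_\pi\|(I-P_B)S+Dw_B\|^2\le J-T_B-N_B .$$

For the other two claims, let $B=A\vee x$ and $g=w_B-w_A$. We have $\langle g,\theta-p\rangle=0$ for all $p\in A$, so $P_Ag=g$. Also $P_Bg=0$. Thus $g$ lies in the range of the orthogonal projection $P_A-P_B$, and is orthogonal to $w_A$. In particular,

$$D^2\,\mathbb E_\pi\|g\|^2=N_B-N_A .$$

(ii) The claim is trivial if $x\in A$. Otherwise $\dim B=j+1$, where $j=\dim A$, and $d-j-3\ge D$. Applying Eq. B.2 to $A$ and to $B$,

$$\mathbb E_\pi\langle S,g\rangle=-(d-j-3)\,\mathbb E_\pi\|g\|^2+\mathbb E_\pi\|w_A\|^2 .$$

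Therefore

$$0\le\mathbb E_\pi\|(P_A-P_B)S+Dg\|^2\le T_A-T_B-(N_B-N_A)+\frac2DN_A .$$

(iii) Since $x\in B$,

$$1=\langle w_B,\theta-x\rangle\le\|w_A\|\,\|(I-P_A)(\theta-x)\|+\|g\|\,\|\theta-x\| .$$

Multiply by $D/\|\theta-x\|$, take expectations, and apply Cauchy–Schwarz to both terms. □
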